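# D.C. Bounds Versus All Relaxations with a Small Barrier Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anstreicher and Burer showed that the best d.c. bound for standard quadratic programming (QP) is dominated by a copositive bound, but has barrier parameter $O(n)$ instead of $O(n^2)$. We compare the d.c. bound with *all* convex relaxations of small barrier parameter. Arbitrary lifts and self-concordant barriers are allowed, provided that the constraints do not depend on the objective. Fix any box-constrained QP and place disjoint copies of it at random on $n$ variables. We prove that every relaxation with parameter $o(n\log n)$ is then asymptotically no better than the d.c. bound with diagonal concave part, that is, the Shor bound. The result extends to blockwise concave objectives on products of simplices of fixed dimension. In particular, no such relaxation improves on the Goemans–Williamson ratio or on Grothendieck's constant. The threshold is sharp up to a factor $\log n$. For concave box-constrained problems we show that parameter $o(n^2)$ cannot improve on Nesterov's ratio $\pi/2$. For standard QP, the least worst-case relative error attainable with parameter $3\le\nu\le cn^2$ has order $n/\sqrt\nu$, and the d.c. bound attains this order.

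## 1. Introduction

Consider a quadratic program on a product of simplices,

$$\mathrm{QPM}:\qquad v(Q)=\min\ x^TQx\quad\text{s.t.}\quad x=(x^1,\dots,x^n)\in\Delta_d^n,$$

where $\Delta_d=\{x\in\Re^d_+\mid e^Tx=1\}$, $d\ge2$, and $Q$ is symmetric. Linear and constant terms can be absorbed into $Q$. A single block gives the standard QP, and $d=2$ gives the general box-constrained QP. A *relaxation* is a convex set $\mathcal R$ of symmetric matrices that contains $xx^T$ for every feasible $x$. The same set serves for all objectives, and gives the lower bound $v_{\mathcal R}(Q)=\inf\{Q\bullet X\mid X\in\mathcal R\}$.

The d.c. bounds of Bomze [6] split the objective into a convex and a concave quadratic and minimize the two separately. Anstreicher and Burer [2] found the best such bound for standard QP. When the concave part is required to be block diagonal, their construction applied to QPM gives

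$$\begin{aligned}\mathrm{SQPM_{DC}}:\qquad v_{\rm DC}(Q)=\min\quad&Q\bullet X\\ \text{s.t.}\quad&X\succeq xx^T,\quad x\in\Delta_d^n,\\ &X^{ii}\preceq{\rm Diag}(x^i),\quad i=1,\dots,n.\end{aligned}$$

Throughout, *the d.c. bound* means $v_{\rm DC}$, and $\mathcal D$ is the set of feasible $X$. For $d=2$, in the variables $y_i=x^i_1-x^i_2$, this is the Shor relaxation $Y\succeq yy^T$, $Y_{ii}\le1$.

For standard QP the d.c. bound has fared poorly in comparisons. It is dominated by the copositive bound, which imposes $X\succeq0$ and $X\ge0$ [2], and for stable sets it is dominated by the Lovász number [3]. See [7] for further comparisons. One advantage is recorded at the end of [2]: its barrier parameter, which governs the iteration bound of interior-point methods [17], is linear in the number of variables, while that of the copositive bound is quadratic. This raises the question whether some other relaxation combines the smaller parameter with a better bound.

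Known limits on relaxations do not answer this question. Lower bounds for semidefinite lifts of polynomial size [8, 15] do not distinguish between two relaxations of that size. Optimality of semidefinite relaxations among polynomial-time algorithms has been derived from the unique games conjecture [19], and for Max-Cut an NP-hardness proof has been announced [18]. However, a barrier need not be efficiently computable, and the exact convex hull for box-constrained QP has one with parameter $O(n^2)$ [17]. Lower bounds on barrier parameters such as those in [9, 17] concern a prescribed convex set, whereas we must treat all outer approximations at once.

In this paper we show that the d.c. bound is optimal, in a worst-case sense, among relaxations with a linear parameter. In the next section we prove that a relaxation with a small parameter nearly contains the Gram matrix of a Gaussian sample. Section 3 contains the main result: for box-constrained or blockwise concave problems, parameter $o(n\log n)$ does not suffice to improve on the d.c. bound for randomly placed copies of any fixed instance. In Section 4 we show that parameter $O(n\log^2n)$ suffices to solve the same problems to any fixed accuracy. Section 5 raises the threshold to order $n^2$ for certain dense problems. In Section 6 we return to standard QP and determine the trade-off between parameter and error up to constant factors.

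**Notation.** We write $e$ for a vector of ones, $A\bullet B={\rm tr}(AB)$, and $[t]_+=\max\{t,0\}$. The Euclidean and Frobenius norms are denoted $|\cdot|$, and dist refers to them. The spectral and trace norms are $\|\cdot\|$ and $\|\cdot\|_*$. The $k$th largest eigenvalue of $A$ is $\lambda_k(A)$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. We often use $|A\bullet B|\le\|A\|\,\|B\|_*$ and

$$\|GG^T-VV^T\|_*\le|G-V|\,(|G|+|V|).\tag{1}$$

## 2. Relaxations with a Small Barrier Parameter

Let $\mathcal K$ be a closed convex set with nonempty interior in a Euclidean space. A *barrier with parameter* $\nu\ge1$ is a convex $C^3$ function $F$ on ${\rm int}\,\mathcal K$ that tends to infinity at the boundary and satisfies

$$|F'''(z)[h,h,h]|\le2F''(z)[h,h]^{3/2},\qquad F'(z)[h]^2\le\nu F''(z)[h,h].$$

A convex set has a *$\nu$-lift* if it equals $\pi(\mathcal K)$ for such a $\mathcal K$ and an affine map $\pi$. The dimension of $\mathcal K$ is unrestricted. We need three standard facts [17, Chapter 2].

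* **(B1)** Barriers may be added, and composed with affine maps, as long as the resulting domain is nonempty. Parameters add under the first operation and are preserved under the second.
* **(B2)** If $F''(z)[h,h]<1$, then $z\pm h\in\mathcal K$.
* **(B3)** If $y,z\in{\rm int}\,\mathcal K$ and $0\le t<1$, then $F(z+t(y-z))\le F(z)-\nu\ln(1-t)$.

A linear or convex quadratic inequality has parameter 1, a second-order cone constraint has parameter 2, and a linear matrix inequality of order $s$ has parameter $s$. A semidefinite program without a Slater point can be restricted to its minimal face at no cost. In particular, $\mathcal D$ has a $(2nd+1)$-lift, since $x\ge0$ follows from the matrix inequalities.

Our first tool is obtained by Lindeberg's replacement method. Random walks were used to bound barrier parameters by Bubeck, Cohen, Lee and Li [9], and self-concordant barriers were combined with Lindeberg's method by Koehler and Sohn [14] in their work on ellipsoid fitting. We prove the form that we need.

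LEMMA 1. *Let $\xi=(\xi_1,\dots,\xi_N)$, where the $\xi_j$ are independent, finitely supported random points of $\Delta_d$. Let $\gamma$ be Gaussian with the same mean and covariance as $\xi$. If $\mathcal S$ has a $\nu$-lift and contains every value of $\xi$, then*

$$\big(\mathbb E\,{\rm dist}(\gamma,\mathcal S)^2\big)^{1/2}\le50\,(\nu/N)^{1/5}\sqrt N.$$

*Proof.* Translate so that $\mathbb E\xi=0$. Then $0\in\mathcal S$, $|\xi_j|\le\sqrt2$, and $\mathbb E|\gamma_j|^2=\mathbb E|\xi_j|^2\le1$. The case $\nu\ge N$ follows from ${\rm dist}(\gamma,\mathcal S)\le|\gamma|$. Otherwise put

$$\epsilon=(\nu/N)^{1/5},\qquad t=1-\epsilon/2,\qquad a=\epsilon/16,\qquad\mu=a^2/4.$$

Write $\mathcal S=\pi(\mathcal K)$, with barrier $F$, and fix $\delta>0$. For each value of $\xi$ choose $y(\xi)\in{\rm int}\,\mathcal K$ with $|\pi(y(\xi))-\xi|\le\delta$. Let $z_0=\mathbb Ey(\xi)$, so that $|\pi(z_0)|\le\delta$. Choose $\kappa>0$ with $\kappa\,\mathbb E|y(\xi)-z_0|^2\le\delta$, and define

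$$\phi(z)=F(z)-F(z_0)-F'(z_0)[z-z_0]+\kappa|z-z_0|^2\ge0,$$

$$f(x)=\min_z\Big\{\phi(z)+\frac\mu2|\pi(z)-x|^2\Big\}.$$

The minimizer $z(x)$ is unique and interior, and is $C^2$ by the implicit function theorem. Since $\nabla f(x)=\mu(x-\pi(z(x)))$, the function $f$ is $C^3$.

Let $\Pi$ be the linear part of $\pi$, and let $u=z'(x)h$. Differentiating the optimality condition gives $\phi''u+\mu\Pi^T(\Pi u-h)=0$. Hence $u$ minimizes $\phi''[w,w]+\mu|\Pi w-h|^2$ over $w$, and

$$f''[h,h]=\phi''[u,u]+\mu|\Pi u-h|^2\le\mu|h|^2.$$

On differentiating once more, the terms containing the derivative of $u$ cancel, leaving $f'''[h,h,h]=F'''[u,u,u]$. Therefore

$$|f'''[h,h,h]|\le2f''[h,h]^{3/2}\le a|h|\,f''[h,h].$$

Integrating along a segment, we obtain for all $x$ and $h$

$$\tfrac12e^{-a|h|}f''(x)[h,h]\le f(x+h)-f(x)-f'(x)[h]\le\tfrac12e^{a|h|}f''(x)[h,h].\tag{2}$$

Regard $\xi_j$ and $\gamma_j$ as vectors supported on block $j$. Fix $x$ and let $\sigma=\mathbb Ef''(x)[\xi_j,\xi_j]=\mathbb Ef''(x)[\gamma_j,\gamma_j]$. The Gaussian quadratic form has second moment at most $3\sigma^2$. Also $|\gamma_j|$ is a 1-Lipschitz function of a standard Gaussian vector and has mean at most 1, so $\mathbb Ee^{2|\gamma_j|}\le e^4$. Using $e^{as}\le1+ae^s$ for $s\ge0$ and the Cauchy–Schwarz inequality, we get

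$$\mathbb E\,e^{a|\gamma_j|}f''(x)[\gamma_j,\gamma_j]\le(1+13a)\sigma.$$

Since $t^2(1+13a)\le e^{-3a}$, it follows from (2) that

$$\mathbb Ef(x+t^2\gamma_j)\le f(x)+\tfrac12t^2e^{-3a}\sigma\le\mathbb Ef(x+t\xi_j).$$

Replacing the blocks one at a time gives $\mathbb Ef(t^2\gamma)\le\mathbb Ef(t\xi)$.

To bound $f(t\xi)$, take $z=z_0+t(y(\xi)-z_0)$. Then $|\pi(z)-t\xi|\le\delta$, and the linear term of $\phi(z)$ has mean zero. By (B3),

$$\mathbb Ef(t\xi)\le\nu\ln(2/\epsilon)+\delta+\mu\delta^2/2.$$

On the other hand, $f(x)\ge\frac\mu2{\rm dist}(x,\mathcal S)^2$. Letting $\delta\to0$ and using $\ln(2/\epsilon)\le1/\epsilon$, we obtain

$$\mathbb E\,{\rm dist}(t^2\gamma,\mathcal S)^2\le2048\,\nu\epsilon^{-3}=2048\,\epsilon^2N.$$

The lemma follows because $\mathbb E|\gamma-t^2\gamma|^2\le\epsilon^2N$. □

Every relaxation contains the average of $xx^T$ over $k$ feasible points. The next lemma shows that these points can be replaced by Gaussian vectors, which need not be feasible, once $k$ is large compared with $d+\nu/n$. The idea is to apply Lemma 1 to a convex set of matrix square roots of the relaxation.

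LEMMA 2. *Let $\xi=(\xi^1,\dots,\xi^n)$, where the $\xi^i$ are independent, finitely supported random points of $\Delta_d$, each of constant norm. For $1\le k\le n$, let $G$ have $k$ independent Gaussian columns with the mean and covariance of $\xi$. If $\mathcal R$ is a relaxation with a $\nu$-lift, then*

$$\mathbb E\inf_{X\in\mathcal R}\Big\|X-\frac1kGG^T\Big\|_*\le300\,n\Big(\frac{\nu+2nd}{nk}\Big)^{1/5}.$$

*Proof.* Let $\theta=|\xi|^2\le n$, which is a constant. Fix $\delta>0$, and let $\mathcal S$ be the set of $nd\times k$ matrices $V$ for which some $X\in\mathcal R$ satisfies

$$\begin{pmatrix}X+\delta I&V\\V^T&kI\end{pmatrix}\succeq0,\qquad{\rm tr}\,X\le\theta+\delta.\tag{3}$$

Both inequalities are strict when $V=0$ and $X$ is the image of an interior point of the lift sufficiently near a preimage of $\xi\xi^T$. By (B1), $\mathcal S$ has a lift with parameter $\nu+nd+k+1\le\nu+2nd$.

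If the columns of $V$ are values of $\xi$, then $X=VV^T/k$ belongs to $\mathcal R$ and satisfies (3). Lemma 1 therefore applies with $N=nk$. Writing $D={\rm dist}(G,\mathcal S)$, we have

$$\mathbb ED^2\le\eta^2nk,\qquad\eta=50\Big(\frac{\nu+2nd}{nk}\Big)^{1/5}.$$

Let $(V,X)$ satisfy (3), and put $W=(GG^T-VV^T)/k$. The matrix $X+\delta I-VV^T/k$ is positive semidefinite, so its trace norm equals its trace. It follows that

$$\|X-GG^T/k\|_*\le\theta-|G|^2/k+2\|W\|_*+\delta(2nd+1).$$

Let $|G-V|\to D$, and note that $D\le|G|$ because $0\in\mathcal S$. By (1),

$$\inf_{X\in\mathcal R}\|X-GG^T/k\|_*\le\theta-|G|^2/k+6D|G|/k+\delta(2nd+1).$$

Now $\mathbb E|G|^2=k\theta$ and $\mathbb E(D|G|)\le\eta nk$. Take expectations and let $\delta\to0$. □

## 3. Optimality of the D.C. Bound

Let $Q$ define an instance of QPM with $m$ blocks. We call $Q$ *admissible* if $d=2$, or if the objective is concave on each simplex when the other blocks are fixed. The latter means that every diagonal block $Q^{uu}$ is negative semidefinite on $e^\perp$. It includes all problems with pairwise interactions between variables taking $d$ values.

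LEMMA 3. *If $Q$ is admissible, then* $\mathrm{SQPM_{DC}}$ *has an optimal solution $(x,X)=(p,Y)$ with the following property. For each $u$ there is a finitely supported random point $\xi^u\in\Delta_d$, of constant norm, with mean $p^u$ and second moment matrix $Y^{uu}$.*

*Proof.* Let $(p,Y)$ be optimal. As in [2], the inequalities $1=(e^Tp^u)^2\le e^TY^{uu}e\le1$ show that $e$ lies in the kernels of both $Y^{uu}-p^u(p^u)^T$ and ${\rm Diag}(p^u)-Y^{uu}$.

In the blockwise concave case, replacing each $Y^{uu}$ by ${\rm Diag}(p^u)$ therefore preserves feasibility and does not increase the objective. Let $\xi^u$ be the $j$th vertex of $\Delta_d$ with probability $p^u_j$.

If $d=2$, put $b=(1,-1)^T$, $y=b^Tp^u$ and $s=b^TY^{uu}b$. Then $y^2\le s\le1$. Let $\zeta\in\{\pm\sqrt s\}$ have mean $y$, and set $\xi^u=(e+\zeta b)/2$. This point has constant norm, mean $p^u$, and covariance $(s-y^2)bb^T/4=Y^{uu}-p^u(p^u)^T$. □

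The blocks of the matrix $G$ in Lemma 2 are independent, whereas those of a d.c. solution are correlated. We will create the correlations by choosing which blocks belong to the same copy of the instance. For this we need a standard type of estimate for matching two samples.

LEMMA 4. *Let $g_1,\dots,g_L,h_1,\dots,h_L$ be independent samples of a Gaussian law on $\Re^s$ whose covariance has trace at most $k$. If $0<\eta\le1$ and $L\ge2\eta^{-4}(3/\eta^2)^s$, then*

$$\mathbb E\min_\tau\sum_{l=1}^L|g_{\tau(l)}-h_l|^2\le14\,\eta kL,$$

*where $\tau$ ranges over permutations.*

*Proof.* Assume that the mean is zero. Partition the ball of radius $\sqrt k/\eta$ into $M\le(3/\eta^2)^s$ cells of diameter at most $2\eta\sqrt k$, with probabilities $q_1,\dots,q_M$. Match as many pairs as possible within cells, at total cost at most $4\eta^2kL$.

The difference between the two sample counts in cell $j$ has mean zero and variance at most $2Lq_j$. Hence the expected number of unmatched points in either sample is at most

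$$\eta^2L+\sum_j\sqrt{2Lq_j}\le\eta^2L+\sqrt{2LM}\le2\eta^2L.$$

Since $\mathbb E|g_l|^4\le3k^2$, the Cauchy–Schwarz inequality bounds the expected sum of their squared norms by $\sqrt6\,\eta kL$. Matching them arbitrarily therefore has expected cost at most $4\sqrt6\,\eta kL$. □

Now let $n=mL$, and index the $n$ blocks by pairs $(u,l)$ with $u\le m$ and $l\le L$. A *placement* is a tuple $\tau=(\tau_1,\dots,\tau_m)$ of permutations of $\{1,\dots,L\}$. It defines the objective

$$x^TQ_\tau x=\frac1L\sum_{l=1}^Lx_{[l]}^TQx_{[l]},\qquad x_{[l]}=\big(x^{1,\tau_1(l)},\dots,x^{m,\tau_m(l)}\big).$$

This is an average of $L$ disjoint copies of the original instance, so

$$v(Q_\tau)=v(Q),\qquad v_{\rm DC}(Q_\tau)=v_{\rm DC}(Q),\qquad\|Q_\tau\|=\|Q\|/L.$$

For the second equality, restrict a feasible solution to each copy, or conversely combine solutions for the copies with $X-xx^T$ block diagonal.

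THEOREM 1. *For every $d\ge2$ and $\epsilon>0$ there is $c=c(d,\epsilon)>0$ with the following property. Let $Q$ be admissible with $m$ blocks, let $n=mL$, and let $\mathcal R$ be a relaxation for $\Delta_d^n$ with a $\nu$-lift. If $\nu+n\le c\,n\ln L$, then for a uniformly random placement $\tau$,*

$$\mathbb E\,\big[v_{\mathcal R}(Q_\tau)-v_{\rm DC}(Q)\big]_+\le\epsilon\,m\|Q\|.$$

*Proof.* Choose $\eta\in(0,1]$ with $2\sqrt{14\eta}\le\epsilon/2$, and put

$$\beta=\frac1{2d\ln(3/\eta^2)},\qquad k=\lfloor\beta\ln L\rfloor.$$

Then $(3/\eta^2)^{dk}\le\sqrt L$. The hypothesis forces $\ln L\ge1/c$. For small $c$, Lemma 4 therefore applies with $s=dk$, and we have $1\le k\le n$ and $k\ge\frac\beta2\ln L$. In particular,

$$\frac{\nu+2nd}{nk}\le\frac{4dc}\beta.\tag{4}$$

Take $(p,Y)$ and $\xi^u$ from Lemma 3. Let $G$ be the matrix of Lemma 2, using an independent copy of $\xi^u$ in block $(u,l)$. Denote its $d\times k$ blocks by $G^{u,l}$. Independently, let $H_1,\dots,H_L$ be $md\times k$ matrices whose columns are independent Gaussians with mean $p$ and covariance $Y-pp^T$. Denote the $u$th block of $H_l$ by $H^{u,l}$.

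For each $u$, the families $(G^{u,l})_l$ and $(H^{u,l})_l$ are independent samples of one Gaussian law on $\Re^{dk}$, whose covariance has trace at most $k$. Let $\tau_u$ minimize $\sum_l|G^{u,\tau_u(l)}-H^{u,l}|^2$, with ties broken uniformly and independently. Conditionally on the $H_l$, the families $(G^{u,l})_l$ are independent for different $u$, and each is exchangeable. Hence $\tau$ is a uniformly random placement.

Define $\tilde H$ by $\tilde H^{u,\tau_u(l)}=H^{u,l}$. Lemma 4 gives $\mathbb E|G-\tilde H|^2\le14\eta kn$. Since $\mathbb E|G|^2=\mathbb E|\tilde H|^2\le kn$, it follows from (1) that

$$\frac1k\,\mathbb E\|GG^T-\tilde H\tilde H^T\|_*\le2n\sqrt{14\eta}\le\epsilon n/2.\tag{5}$$

By construction,

$$Z:=\frac1kQ_\tau\bullet\tilde H\tilde H^T=\frac1{kL}\sum_{l=1}^LQ\bullet H_lH_l^T.$$

Thus $Z$ is an average of $kL$ independent variables $h^TQh$. Each has mean $Q\bullet Y=v_{\rm DC}(Q)$ and second moment at most $\|Q\|^2\,\mathbb E|h|^4\le3m^2\|Q\|^2$. Consequently

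$$\mathbb E|Z-v_{\rm DC}(Q)|\le m\|Q\|\sqrt{3/L}.\tag{6}$$

For every outcome we have

$$v_{\mathcal R}(Q_\tau)\le Z+\frac{\|Q\|}L\Big(\inf_{X\in\mathcal R}\|X-GG^T/k\|_*+\frac1k\|GG^T-\tilde H\tilde H^T\|_*\Big).$$

By Lemma 2 and (4)–(6), the expectation in the theorem is at most

$$m\|Q\|\Big(\sqrt{3/L}+300\,(4dc/\beta)^{1/5}+\epsilon/2\Big).$$

This is at most $\epsilon m\|Q\|$ when $c$ is sufficiently small. □

COROLLARY 1. *Fix an admissible $Q$ and $\delta>0$. Let $\mathcal R_n$ be relaxations for $\Delta_d^n$ having lifts of parameter $o(n\log n)$. As $n=mL\to\infty$, the proportion of placements with $v_{\mathcal R_n}(Q_\tau)>v_{\rm DC}(Q)+\delta$ tends to zero.*

Every gap of the d.c. bound on an admissible instance is thus inherited, in the limit, by all relaxations with parameter $o(n\log n)$. It follows that the d.c. bound has the best worst-case ratio on every class of admissible problems closed under forming $Q_\tau$. Two classical cases are the following.

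COROLLARY 2. *No sequence of relaxations for box-constrained QP with parameter $o(n\log n)$ guarantees a ratio better than the Goemans–Williamson constant $\alpha_{\rm GW}=0.878\ldots$ for weighted Max-Cut, or a factor better than the real Grothendieck constant $K_G$ for maximizing bilinear forms over a cube.*

*Proof.* For Max-Cut the d.c. bound is the semidefinite bound of [12]. Feige and Schechtman [10] constructed finite graphs for which the ratio of the maximum cut to this bound is arbitrarily close to $\alpha_{\rm GW}$. For bilinear forms the d.c. bound is the vector relaxation, and the supremum of its ratio to the optimum is $K_G$ by definition. Apply Corollary 1 to the negatives of these objectives. □

Corollary 2 also covers relaxations of the cut polytope. Indeed, the preimage of such a relaxation under the surjective linear map $X\mapsto(Y_{ij})_{i<j}$ is a relaxation in our sense, with the same parameter.

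Some restriction on $Q$ is necessary when $d\ge3$. For the $3\times3$ example in [2, Section 3], the constraints $X^{ii}\ge0$ close the gap on all copies and add only $O(n)$ to the parameter.

## 4. Comparison with Stronger Bounds

Theorem 1 shows that the advantage of the copositive bound cannot be obtained with a linear parameter, even approximately. To see this, adapt the example of [2] by taking $m=d=2$ and the objective $x^1_1x^2_1$. The constraint $X\ge0$ gives the exact value 0 for every placement. However,

$$x=\tfrac14(1,3,1,3)^T,\qquad X=xx^T+\tfrac3{16}ww^T,\qquad w=(1,-1,-1,1)^T$$

is feasible in $\mathrm{SQPM_{DC}}$, with value $-1/8$. Hence every relaxation with parameter $o(n\log n)$ gives at most $-1/8+o(1)$ for almost all placements.

We now show that one more logarithmic factor changes the situation. The construction combines the third-derivative bound for the log-sum-exp function (compare [4]) with the device, from [17, Chapter 5], of adding a multiple of a barrier.

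LEMMA 5. *Let $\mathcal R_0$ be a relaxation with a $\nu_0$-lift. Let $\ell_1,\dots,\ell_M$, $M\ge2$, be affine functions with $|\ell_j|\le1$ on $\mathcal R_0$ and $\ell_j(xx^T)\le0$ for all feasible $x$. For $0<\epsilon\le1$ there is a relaxation $\mathcal R\subset\mathcal R_0$ on which all $\ell_j\le\epsilon$, and which has a lift of parameter $18\nu_0\epsilon^{-2}\ln^2(2M)$.*

*Proof.* Write $\mathcal R_0=\pi(\mathcal K)$, with barrier $F$. Put

$$\beta=\frac{\ln(2M)}\epsilon\ge1,\qquad s(z)=\frac1\beta\ln\sum_j\exp\big(\beta\ell_j(\pi(z))\big),$$

and let $\mathcal R=\pi(\{z\in\mathcal K\mid s(z)\le\epsilon\})$. All $\ell_j\le\epsilon$ on $\mathcal R$. Preimages of the matrices $xx^T$ satisfy $s<\epsilon$, so $\mathcal R$ is a relaxation and its lift has nonempty interior.

Let primes denote derivatives in a fixed direction. By (B2), the derivative $w_j$ of $\ell_j\circ\pi$ satisfies $|w_j|\le\sqrt{F''}$. Under weights proportional to $\exp(\beta\ell_j)$, the variance and third central moment of the $w_j$ are $s''/\beta$ and $s'''/\beta^2$. Therefore $|s'''|\le2\beta\sqrt{F''}\,s''$.

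Define $\Psi=-\ln(\epsilon-s)+\beta^2F$, and write

$$a_1=\frac{|s'|}{\epsilon-s},\qquad a_2=\frac{s''}{\epsilon-s},\qquad a_3=\beta\sqrt{F''}.$$

Then $\Psi''=a_1^2+a_2+a_3^2$, and

$$|\Psi'''|\le2a_1^3+3a_1a_2+2a_2a_3+2a_3^3\le5(\Psi'')^{3/2},$$

$$(\Psi')^2\le(a_1+\beta\sqrt{\nu_0}\,a_3)^2\le(1+\beta^2\nu_0)\Psi''.$$

Hence $9\Psi$ is a barrier with parameter $9(1+\beta^2\nu_0)\le18\beta^2\nu_0$. □

THEOREM 2. *Let $Q$ have $m$ blocks, let $n=mL$ with $L\ge2$, and let $0<\epsilon\le1$. There is a relaxation $\mathcal R$, with a lift of parameter $Cdm^2\epsilon^{-2}n\ln^2L$, such that for every placement $\tau$,*

$$v_{\mathcal R}(Q_\tau)\ge v(Q)-\epsilon\,m\|Q\|.$$

*Proof.* Assume $Q\ne0$. For each of the $L^m$ tuples $J=(l_1,\dots,l_m)$, let $X_J$ be the principal submatrix of $X$ on the blocks $(u,l_u)$, and put

$$\ell_J(X)=\frac{v(Q)-Q\bullet X_J}{2m\|Q\|}.$$

On $\mathcal D$ we have $X_J\succeq0$ and ${\rm tr}\,X_J\le m$, so $|\ell_J|\le1$. Apply Lemma 5 to $\mathcal D$ with accuracy $\epsilon/2$, and average the resulting inequalities over the $L$ tuples used by $\tau$. □

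For a fixed admissible instance with $v_{\rm DC}(Q)<v(Q)$, the parameter needed to close any fixed proper fraction of the gap on all placements thus lies between the orders $n\log n$ and $n\log^2n$. We have not determined its exact order.

## 5. Extension to Dense Problems

The instances in Section 3 are sparse. For certain dense instances, the d.c. bound remains optimal until the parameter reaches the order $n^2$, at which an exact relaxation exists.

Let $d=2$ and $B=I_n\otimes(1,-1)$, so that $y=Bx$ ranges over $[-1,1]^n$. It is convenient to maximize, and we write

$$u(A)=\max_{y\in[-1,1]^n}y^TAy,\qquad u_{\mathcal R}(A)=\sup_{X\in\mathcal R}A\bullet BXB^T.$$

When $\lambda_1(A)\ge0$, the d.c. bound satisfies $u_{\mathcal D}(A)\le n\lambda_1(A)$.

THEOREM 3. *Let $\mathcal R$ be a relaxation for $\Delta_2^n$ with a $\nu$-lift. Let $A$ be symmetric, and let $U$ be a uniformly random orthogonal matrix. For $1\le k\le n$,*

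$$\mathbb E\,\big[n\lambda_k(A)-u_{\mathcal R}(UAU^T)\big]_+\le Cn\|A\|\Big(\frac{\nu+n}{nk}\Big)^{1/5}.$$

*Proof.* In Lemma 2 let each $\xi^i$ be uniform on the two vertices of $\Delta_2$. Then $Z=BG$ is a standard Gaussian $n\times k$ matrix, and its column space is a uniformly random $k$-dimensional subspace. We may therefore couple $G$ and $U$ so that this space is the image under $U$ of the span of $k$ leading eigenvectors of $A$. Then $UAU^T\bullet ZZ^T\ge\lambda_k(A)|Z|^2$. Since $\|B\|^2=2$,

$$u_{\mathcal R}(UAU^T)\ge\lambda_k(A)\frac{|Z|^2}k-2\|A\|\inf_{X\in\mathcal R}\|X-GG^T/k\|_*.$$

The result follows from Lemma 2 and $\mathbb E\big||Z|^2/k-n\big|\le\sqrt{2n/k}$. □

Nesterov [16] proved that $u_{\mathcal D}(A)\le\frac\pi2u(A)$ for $A\succeq0$, and this constant is known to be tight for $\mathcal D$ (see [1]). Part (a) below shows that no relaxation with a subquadratic parameter has a better constant.

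COROLLARY 3. *Let $\mathcal R_n$ be relaxations for $\Delta_2^n$ having lifts of parameter $\nu_n=o(n^2)$.*

*(a) There are nonzero matrices $A_n\succeq0$ with $u_{\mathcal R_n}(A_n)\ge(\pi/2-o(1))\,u(A_n)$.*

*(b) If $A_n$ is drawn from the Gaussian orthogonal ensemble, scaled to have limiting spectrum $[-2,2]$, then $u_{\mathcal R_n}(A_n)\ge(2-o(1))n$ with probability tending to one.*

*Proof.* Choose $k=o(n)$ with $(\nu_n+n)/(nk)\to0$. The asymptotic estimates below hold with probability tending to one.

For (a), let $A_n$ be the projection onto the column space of a standard Gaussian $n\times k$ matrix $Z$. Theorem 3 gives $u_{\mathcal R_n}(A_n)\ge(1-o(1))n$. On the other hand,

$$u(A_n)=\max_{|a|=1}\frac{\|Za\|_1^2}{|Za|^2}.$$

The Chevet–Gordon inequalities [13] give

$$\mathbb E\max_{|a|=1}\|Za\|_1\le n\sqrt{2/\pi}+\sqrt{nk},\qquad\mathbb E\min_{|a|=1}|Za|\ge\sqrt n-\sqrt k.$$

These two functions of $Z$ have Lipschitz constants $\sqrt n$ and 1. Gaussian concentration therefore yields $u(A_n)\le(2/\pi+o(1))n$.

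For (b), apply Theorem 3 conditionally on the eigenvalues. The ensemble is orthogonally invariant, and both $\|A_n\|$ and $\lambda_k(A_n)$ tend to 2 in probability. □

The problem in (b) is the Sherrington–Kirkpatrick model, for which $u(A_n)/n$ tends to a constant given by the Parisi formula [21], numerically about $1.526$. The limit 2 is known to constrain sum-of-squares relaxations of low degree [11], and there is evidence that it constrains all efficient certification [5].

## 6. Standard QP and the Stability Number

We finally consider a single simplex, and now write $n$ for the number of its vertices. If $A$ is the adjacency matrix of a graph, then $v(I+A)$ is the reciprocal of its stability number, so a lower bound is informative only when it is positive. Negative d.c. bounds for some random graphs were observed in [2]. The next theorem shows that, for every relaxation with a linear parameter, almost all graphs have a negative bound.

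A family of graphs *shatters* a set $J$ of vertex pairs if every subset of $J$ is the intersection of $J$ with the edge set of some member.

THEOREM 4. *Let $\mathcal R$ be a relaxation for $\Delta_n$ with a $\nu$-lift, and let $D\ge1$. The graphs on $\{1,\dots,n\}$ with $v_{\mathcal R}(I+A)\ge-D$ shatter no set of more than $C\nu D^2$ pairs. Consequently there are at most $n^{2C\nu D^2}$ such graphs.*

*Proof.* Put $r=\lceil(64D)^2\rceil$ and $N=\lceil800^5(\nu+1)\rceil$. It suffices to show that no set $J$ of $rN$ pairs is shattered. Divide $J$ into $N$ groups of size $r$. For $j=\{i,i'\}\in J$ and $w\in\Re^J$, define

$$X_j=\tfrac14(e_i+e_{i'})(e_i+e_{i'})^T\in\mathcal R,\qquad X(w)=\frac1N\sum_{j\in J}w_jX_j,$$

where the $e_i$ are the unit vectors. Note that $(I+A)\bullet X_j$ equals 1 if $j$ is an edge, and $1/2$ otherwise. The set

$$\mathcal S=\{w\mid|X(w)-X|\le1/n\text{ for some }X\in\mathcal R\}$$

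has a $(\nu+1)$-lift by (B1), and it contains $\Delta_r^N$.

Apply Lemma 1 with each $\xi_i$ uniform on the vertices of $\Delta_r$. The coordinates of $\gamma$ sum to $N$, and each has mean $1/r$ and variance $(r-1)/r^2$. Hence

$$\frac1N\,\mathbb E\sum_{j\in J}[-\gamma_j]_+\ge\sqrt{\frac{r-1}{2\pi}}-1\ge\frac{\sqrt r}4-1.$$

Consider any graph whose edges in $J$ are exactly the pairs with $\gamma_j<0$. Using $|I+A|\le n$ and $\|w-\gamma\|_1\le\sqrt{rN}\,|w-\gamma|$, we obtain

$$v_{\mathcal R}(I+A)\le\frac32-\frac1{2N}\sum_{j\in J}[-\gamma_j]_++\sqrt{\frac rN}\,{\rm dist}(\gamma,\mathcal S).$$

The right side depends only on $\gamma$, and its expectation is at most $2-\sqrt r/8+\sqrt r/16<-D$. Some outcome of $\gamma$ therefore determines a subset of $J$ that no graph in the family realizes.

The counting statement follows from the Sauer–Shelah lemma [20]: a family of subsets of an $M$-element set that shatters no set of size greater than $s$ has at most $(M+1)^s$ members. □

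Let $\bar v(Q)$ be the maximum of $x^TQx$ on $\Delta_n$. The *relative error* $\rho(\mathcal R)$ is the infimum of the numbers $\rho\ge0$ such that

$$v(Q)-v_{\mathcal R}(Q)\le\rho\,\big(\bar v(Q)-v(Q)\big)\quad\text{for all }Q.$$

THEOREM 5. *For $3\le\nu\le cn^2$, the infimum of $\rho(\mathcal R)$ over relaxations for $\Delta_n$ with a $\nu$-lift is $\Theta(n/\sqrt\nu)$. The d.c. bound has $\rho(\mathcal D)=\Theta(\sqrt n)$, and bounded relative error requires $\nu=\Omega(n^2)$.*

*Proof.* If $D\ge1$ and $C\nu D^2<\binom n2$, Theorem 4 provides a graph with $v_{\mathcal R}(I+A)<-D$. Since $0\le v(I+A)\le\bar v(I+A)=1$, we have $\rho(\mathcal R)\ge D$. This gives all the lower bounds.

For the upper bounds, suppose that $e^TXe=1$ and $\sum_{i,j}|X_{ij}|\le K$ on $\mathcal R$. If $\bar v(Q)=v(Q)$, then $Q$ is a multiple of $ee^T$ and the bound is exact. Otherwise, normalize to $v(Q)=0$ and $\bar v(Q)=1$. Evaluating the objective at vertices and edge midpoints gives $-1\le Q_{ij}\le2$. Hence $Q\bullet X\ge\frac12-\frac32K$ on $\mathcal R$, and so $\rho(\mathcal R)\le\frac32K$.

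If $X\in\mathcal D$, then $X_{ij}=\sqrt{x_ix_j}\,W_{ij}$ for some $0\preceq W\preceq I$. Therefore $\sum_{i,j}|X_{ij}|\le|W|\le\sqrt n$.

For general $\nu$, put $s=\lfloor(\nu-1)/2\rfloor$. Divide the entries of $X$ into subvectors $X_{(1)},\dots,X_{(s)}$ of length at most $\lceil n^2/s\rceil$. The constraints $e^TXe=1$ and $\sum_i|X_{(i)}|\le2$ define a relaxation with a $(2s+1)$-lift, for which we may take $K=2\sqrt{\lceil n^2/s\rceil}$. □

The copositive relaxation satisfies the conditions in this proof with $K=1$. Both bounds of [2] are therefore optimal up to constant factors: the d.c. bound has the least worst-case error possible for its barrier parameter, and the copositive bound has the least barrier parameter possible for a bounded error.

Our lower bounds do not apply to formulations whose constraints depend on the instance, such as the usual formulation of the Lovász number. They concern the barrier parameter, and do not bound the number of iterations that a particular algorithm takes.
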